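# Safe Multi-Task Bayesian Optimization for Unknown Stationary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that safe multi-task Bayesian optimization does not require knowledge of the kernel. We derive a uniform error bound that holds for every stationary vector-valued Gaussian process, whichever stationary kernel is used for inference. It needs no hyper-prior, no confidence set for the correlation matrices, and no norm or Lipschitz bound. The posterior standard deviation is scaled by a data-fit statistic times $\exp(O(\sqrt{\log(1/\delta)}))$, and we prove that this dependence on the failure probability $\delta$ is optimal. The bound yields a safe algorithm that converges to the reachable optimum for all Hölder continuous samples. For linear models of co-regionalization with an analytic gap between simulation and reality, a second algorithm finds the global safe optimum. We determine its rate and show that knowing the prior does not improve it.

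*Keywords:* Gaussian Processes, Bayesian Optimization, Safety Guarantees, Multi-Task Gaussian Processes, Kernel Misspecification

## 1. Introduction

Tuning a controller on hardware is slow, and a poor choice of parameters can damage the plant. Bayesian optimization (BO) reduces the number of experiments by modeling the unknown performance with a Gaussian process (GP). Multi-task BO (Swersky et al., 2013) reduces it further by evaluating simulations along with the plant. The tasks are coupled through correlation matrices (Bonilla et al., 2007).

Damage is avoided by evaluating only parameters whose safety has been certified, as in SafeOpt (Sui et al., 2015). The certificate is a uniform error bound for the constraint function $g$,
$$\mathbb P\{|g(x)-\mu(x)|\le\beta^{1/2}\sigma(x)\ \text{for all candidates }x\}\ge1-\delta,\tag{1}$$
where $\mu$ and $\sigma$ are the posterior mean and standard deviation. Scaling factors $\beta$ are available if $g$ is a GP sample with a known kernel (Srinivas et al., 2010; Lederer et al., 2019). They are also available if $g$ has a known norm bound in a reproducing kernel Hilbert space (RKHS) (Chowdhury and Gopalan, 2017). In practice neither is known, and this is a central objection to safe BO, see Fiedler et al. (2024) and Stenger et al. (2026).

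Most remedies replace one piece of prior knowledge by another. Capone et al. (2022) assume a correct hyper-prior for the lengthscales. Lübsen and Eichler (2025, 2026) assume correct base kernels and a correct hyper-prior for the correlation matrices. They treat the intrinsic co-regionalization model (ICM) and the linear model of co-regionalization (LMC), and leave convolution processes and other non-separable kernels open. Fiedler et al. (2024) assume a Lipschitz constant. Tokmak et al. (2025) estimate the RKHS norm from random functions that must be representative of the true one. Zhang et al. (2024) need no model, but allow a fixed fraction of unsafe evaluations.

Convergence guarantees also rely on a known kernel. They usually refer to a region reachable from an initial safe set (Sui et al., 2015; Hübotter et al., 2024). Amani et al. (2020) compete with the global optimum, up to a safety margin, under an eigenvalue condition on that set. Li et al. (2025) and Lübsen and Eichler (2026) observe experimentally that supplementary tasks help to find disconnected safe regions.

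In this manuscript, we assume for safety only that the tasks form *some* stationary GP. We prove a bound of type (1) under this assumption (Theorem 5) and show that its dependence on $\delta$ is optimal (Theorem 7). We then obtain safe convergence without knowledge of the kernel (Theorem 8), and global rates that match a lower bound for known priors (Theorem 10). To our knowledge, these are the first guarantees that exclude all violations, with high probability, for every stationary kernel.

The proof reduces an arbitrary spectrum to a few sinusoids by column subset selection. Avron et al. (2019) used such a reduction to design universal sampling schemes. The sinusoids are then removed by a filter, as in Prony's method and Turán's inequality (see Nazarov, 1993). Our rates also use classical estimates for analytic continuation, see Demanet and Townsend (2019) and Trefethen (2020).

## 2. Preliminaries

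We consider the problem
$$f^*=\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x)\le0,\qquad\mathcal X=[-1,1]^d .$$
A point is *safe* if $g(x)\le0$. An evaluation returns $f(x)$ and $g(x)$ with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise, where $\sigma_\epsilon>0$ is known. The constraint is the first entry of $\boldsymbol g=(g_1,\dots,g_u)$, and the objective is the first entry of $\boldsymbol f$. The other entries are supplementary tasks, which may be evaluated anywhere. The initial safe set, or *seed*, is a closed ball $\mathcal S\subsetneq\mathcal X$ with center $x_0$ and radius $\rho>0$.

### 2.1 Gaussian Processes and Reproducing Kernel Hilbert Spaces

A *site* is a pair $a=(x,t)$ of an input $x\in\mathbb R^d$ and a task $t$. We regard vector-valued functions as scalar functions of the site and write $a+h=(x+h,t)$. A kernel is stationary if it is invariant under such shifts. Shifts are then isometries of its RKHS.

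Let $K'$ be a stationary *working kernel* with RKHS $\mathbb H$. It need not be related to the true kernel. For data $y$ on a finite set $Z$ of sites and noise variance $s^2$, put
$$\mu_y(a)=K'(a,Z)(K'_Z+s^2I)^{-1}y,\qquad \|y\|_*^2=y^\top(K'_Z+s^2I)^{-1}y,$$
$$\sigma_Z^2(a)=K'(a,a)-K'(a,Z)(K'_Z+s^2I)^{-1}K'(Z,a),$$
where $K'_Z$ is the Gram matrix. The statistic $\|y\|_*^2$ is the data-fit term of the marginal likelihood. We use three standard facts:
$$\sigma_Z(a)=\sup\{F(a):\ \|F\|_{\mathbb H}^2+s^{-2}\|F(Z)\|^2\le1\},\tag{2}$$
$$\|y\|_*^2=\min_{F\in\mathbb H}\ \|F\|_{\mathbb H}^2+s^{-2}\|y-F(Z)\|^2,\quad\text{attained at }F=\mu_y,\tag{3}$$
$$|\mu_y(a)|\le\sigma_Z(a)\|y\|/s,\qquad\|y\|_*\le\|y\|/s.\tag{4}$$

### 2.2 Linear Model of Co-Regionalization

The LMC has the kernel $K(x,x')=\sum_{i=1}^H\Sigma_ik_i(x,x')$, with positive semidefinite $u\times u$ matrices $\Sigma_i$ and scalar base kernels $k_i$. The ICM is the case $H=1$.

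### 2.3 Safety Guarantees

Lübsen and Eichler (2026) preserve (1) for the LMC by maximizing correction terms over a confidence set for $(\Sigma_i)$, which is inferred from the hyper-prior. We use neither the LMC structure nor a hyper-prior.

**Assumption 1.** The function $\boldsymbol g$ is a sample from a GP on $\mathbb R^d$ with a constant mean and a continuous stationary kernel. Both are unknown.

This covers stationary ICMs, LMCs and convolution processes. A probability bound that holds for all such priors also holds for their mixtures, and hence under every hyper-prior.

An algorithm makes at most $N$ evaluations of the main task and then recommends a point $\hat x$. It is *$\delta$-safe* if
$$\mathbb P\{\mathcal S\text{ is safe, but }\hat x\text{ or some main-task evaluation is unsafe}\}\le\delta .$$

## 3. Safe Bayesian Optimization for Unknown Kernels

### 3.1 Probes

Under Assumption 1, the design must be related to the point being certified. For example, a periodic process can be constant on a grid and vary strongly in between. We therefore repeat a design at a few small shifts toward that point.

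**Definition 2.** A *probe* of order $n$ consists of a working kernel $K'$, an anchor $z$, a finite set $Z$ of sites containing $(z,1)$, a target $x$, and integers $m,r\ge1$. We put
$$h=\frac{x-z}{m},\qquad s=\frac{\sigma_\epsilon}{\sqrt r},\qquad Z^+=\bigcup_{j=0}^n(Z+jh),\qquad\bar\sigma^2=s^2+\max_{0\le i\le m}\sigma_Z^2(z+ih,1).$$
The measured data of the probe are the averages of the first $r$ evaluations at each site of $Z^+$. The quantities $\mu_y$ and $\|y\|_*$ refer to $Z^+$.

If $m=Rn$, the design moves by at most $\|x-z\|/R$. A distant target can thus be probed from inside the seed.

### 3.2 Uniform Error Bound

A *sinusoid* is a function $\operatorname{Re}(v\,e^{\mathrm i\omega^\top x})$ with $v\in\mathbb C^u$ and $\omega\in\mathbb R^d$. We first treat short sums of sinusoids, with arbitrary frequencies and amplitudes.

**Lemma 3.** Consider a probe of even order $n$. For every sum $p$ of at most $n/2$ sinusoids and every $F\in\mathbb H$,
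$$|(p-F)(x,1)|\le2^n\binom{m+n}{n}\bar\sigma E,\qquad E^2=\|F\|_{\mathbb H}^2+s^{-2}\|(p-F)(Z^+)\|^2 .$$

*Proof.* Let $U$ be the shift $(U\varphi)(a)=\varphi(a+h)$. A sinusoid is annihilated by $U^2-2\cos(\omega^\top h)U+I$. Hence $Q(U)p=0$ for a real polynomial
$$Q(\zeta)=\sum_{j=0}^nc_j\zeta^j=\prod_{j=1}^n(\zeta-\zeta_j),\qquad|\zeta_j|=1,\qquad\sum_j|c_j|\le2^n .$$

Put $e=p-F$. Then $Q(U)e=-Q(U)F$ belongs to $\mathbb H$. For $0\le j\le n$, the pair $(-U^jF,\ s^{-1}(U^je)(Z))$ has norm at most $E$ in $\mathbb H\oplus\mathbb R^Z$. The triangle inequality and (2) give
$$|(Q(U)e)(z+ih,1)|\le2^n\bar\sigma E,\qquad0\le i\le m.\tag{5}$$

Write $e_i=e(z+ih,1)$ and define $b_i$ by the formal power series identity
$$\sum_{i\ge0}b_i\zeta^i=\prod_{j=1}^n(1-\zeta_j\zeta)\sum_{i\ge0}e_i\zeta^i .$$
For $i<n$ we have $|b_i|\le2^nsE$, because $e_0,\dots,e_{n-1}$ are values of $e$ on $Z^+$. For $i\ge n$ we have $b_i=(Q(U)e)(z+(i-n)h,1)$. By (5), $|b_i|\le2^n\bar\sigma E$ for all $i\le m$.

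The coefficients of $\prod_j(1-\zeta_j\zeta)^{-1}$ are bounded in modulus by those of $(1-\zeta)^{-n}$. The first $m+1$ of the latter sum to $\binom{m+n}{n}$. Solving for $e_m=e(x,1)$ proves the claim. ∎

The next lemma transfers an inequality from short sums to Gaussian sums of any length.

**Lemma 4.** Let $\varphi_0,\dots,\varphi_J$ be elements of a real vector space. Let $A$ be a linear map into a Euclidean space, $L$ a linear functional, and $q\ge1$ an integer. Suppose that $|Lp|\le M\|Ap\|$ for every linear combination $p$ of at most $q+1$ of the $\varphi_l$. Let $G=\varphi_0+\sum_{l\ge1}\xi_l\varphi_l$ with independent standard normal $\xi_l$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,
$$|LG|\le9M\,(2/\eta)^{1/q}\sqrt{(q+1)\log(4/\eta)}\ \|AG\| .$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance of $AG$, and put $\Lambda=\sum_{i>q}\lambda_i$.

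Deshpande et al. (2006) show that every matrix has at most $q$ columns with the following property. Projecting onto their span leaves a squared Frobenius error of at most $q+1$ times that of the best rank-$q$ approximation. Apply this to $[A\varphi_1,\dots,A\varphi_J]$. We obtain a set $B$ of at most $q$ indices and elements $p_l\in\operatorname{span}\{\varphi_j:j\in B\}$ with
$$\sum_{l\ge1}\|A(\varphi_l-p_l)\|^2\le(q+1)\Lambda .$$

Put $V=\sum_{l\ge1}\xi_l(\varphi_l-p_l)$. The hypothesis applies to $G-V$ and to each $\varphi_l-p_l$. Therefore
$$|LG|\le M\|AG\|+M\|AV\|+|LV|,\tag{6}$$
$$\mathbb E\|AV\|^2\le(q+1)\Lambda,\qquad\mathbb E(LV)^2\le M^2(q+1)\Lambda .$$
If $\Lambda=0$, we are done. Otherwise Gaussian concentration gives, with probability at least $1-\eta/2$,
$$M\|AV\|+|LV|\le2M\sqrt{(q+1)\Lambda}\,\big(1+\sqrt{2\log(4/\eta)}\big).\tag{7}$$

It remains to bound $\Lambda$ by $\|AG\|$. The numbers $\lambda_i'=\min(\lambda_i,\Lambda/q)$ sum to at least $\Lambda$. Indeed, either the first $q$ of them equal $\Lambda/q$, or none with $i>q$ is truncated. For $\kappa>0$, concavity gives
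$$\sum_i\log(1+\kappa\lambda_i)\ge\sum_i\frac{q\lambda_i'}{\Lambda}\log\Big(1+\frac{\kappa\Lambda}q\Big)\ge q\log\Big(1+\frac{\kappa\Lambda}q\Big).$$
Whatever the mean of $AG$, we have $\mathbb Ee^{-\kappa\|AG\|^2/2}\le\prod_i(1+\kappa\lambda_i)^{-1/2}$. Markov's inequality with $\kappa=q/(t^2\Lambda)$ yields
$$\mathbb P\{\|AG\|\le t\sqrt\Lambda\}\le(\sqrt e\,t)^q .$$
Thus $\sqrt\Lambda\le\sqrt e\,(2/\eta)^{1/q}\|AG\|$ with probability at least $1-\eta/2$. Insert this into (7) and (6). The constant $9$ follows from $q\ge1$ and $\log(4/\eta)\ge\log4$. ∎

We can now state the main result. A finite list of probes takes the place of the usual discretization of $\mathcal X$.

**Theorem 5.** Let Assumption 1 hold, and let $\delta\in(0,1)$ and $P,R\ge1$. Put
$$\ell=\log(8P/\delta),\qquad n=2\lceil\sqrt\ell\rceil+2,\qquad\Gamma=(15(1+R))^n .$$
Fix at most $P$ probes of order $n$ with $m\le Rn$, and for each put $\chi=\sqrt{|Z^+|}+\sqrt{2\ell}$. With probability at least $1-\delta/2$, every probe and every vector $y$ with $\|y-\boldsymbol g(Z^+)\|\le s\chi$ satisfy
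$$|g(x)-\mu_y(x,1)|\le\bar\beta^{1/2}\bar\sigma,\qquad\bar\beta^{1/2}=\Gamma\,(\|y\|_*+2\chi).\tag{8}$$
The measured data of all probes meet the condition on $y$ with probability at least $1-\delta/2$.

*Proof.* Fix a probe. By the Bochner–Cramér theorem, the true kernel can be written as
$$K(x',x'')=\mathbb E\operatorname{Re}\big(e^{\mathrm i\omega^\top(x'-x'')}W\big)$$
with a random frequency $\omega$ and a bounded random Hermitian matrix $W\succeq0$. The covariance of $\boldsymbol g$ on the finite set $Z^+\cup\{(x,1)\}$ is thus the mean of a bounded random matrix. Such a mean is a finite convex combination of values of that matrix. Decompose each $W$ into rank-one terms. On this finite set, $\boldsymbol g$ then has the law of $\varphi_0+\sum_l\xi_l\varphi_l$ with finitely many sinusoids $\varphi_l$. The mean $\varphi_0$ is a sinusoid of frequency zero.

Put $q=\lceil\sqrt\ell\rceil\ge2$ and
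$$Ap=(K'_{Z^+}+s^2I)^{-1/2}p(Z^+),\qquad Lp=p(x,1)-\mu_{p(Z^+)}(x,1).$$
By Lemma 3 and (3), the hypothesis of Lemma 4 holds with
$$M=2^n\binom{m+n}{n}\bar\sigma\le(2e(1+R))^n\bar\sigma .$$
Take $\eta=\delta/(2P)=4e^{-\ell}$. The factor multiplying $M\|AG\|$ in Lemma 4 is at most $9e^qq\sqrt{q+1}\le e^n$. Since $2e^2<15$, with probability at least $1-\eta$ we have
$$|L\boldsymbol g|\le\Gamma\bar\sigma\|\boldsymbol g(Z^+)\|_* .$$
By (4), replacing $\boldsymbol g(Z^+)$ by $y$ changes the prediction by at most $\bar\sigma\chi$ and the statistic by at most $\chi$. A union bound over the probes proves (8).

Finally, we may regard the noise of the $j$-th evaluation at each site as drawn in advance. The noise in the data of one probe is then $\mathcal N(0,s^2I)$. Its norm exceeds $s\chi$ with probability at most $e^{-\ell}$, and $Pe^{-\ell}\le\delta/2$. ∎

The right-hand side of (8) is computed from the data and the working kernel alone. Since all probes are valid simultaneously, they may be selected adaptively. In particular, correlation matrices and lengthscales may be fitted to the same data over a finite grid. A poor working kernel can make the interval wide, but it cannot invalidate it. A good one gives a width proportional to the true posterior standard deviation.

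**Corollary 6.** Suppose that $\boldsymbol g$ has zero mean and kernel $K$, and that a probe satisfies $|K'-K|\le s^2/(2|Z^+|+2)$ pointwise. Let $\bar\sigma_K$ be $\bar\sigma$ computed with $K$. With probability at least $1-e^{-\ell}$, the measured data satisfy
$$\bar\beta^{1/2}\bar\sigma\le5\,\Gamma\chi\,\bar\sigma_K .$$

*Proof.* On any list of at most $|Z^+|+1$ sites,
$$\tfrac12(K+s^2I)\preceq K'+s^2I\preceq\tfrac32(K+s^2I).$$
Schur complements are monotone, so $\bar\sigma^2\le\frac32\bar\sigma_K^2$. Also, $\|y\|_*^2$ is at most twice a chi-squared variable with $|Z^+|$ degrees of freedom. Hence $\|y\|_*\le\sqrt2\chi$ with the stated probability. ∎

Consider a compact, Lipschitz-parametrized kernel family with a fixed number of parameters, such as an LMC with uncertain $\Sigma_i$. For probes with $N$ measurements, a grid of size polynomial in $N$ meets the condition of Corollary 6. With fixed $R$, polynomially many targets and $\delta=1/N$, we get $\Gamma=e^{O(\sqrt{\log N})}=N^{o(1)}$.

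### 3.3 Optimality of the Scaling Factor

For a known kernel, confidence widths grow like $\sqrt{\log(1/\delta)}$. The faster growth of $\Gamma$ is unavoidable.

**Theorem 7.** Let $x\notin\mathcal S$. Suppose that a procedure makes $N$ adaptive evaluations of the main task in $\mathcal S$, and any number of supplementary evaluations. Suppose that it returns an interval containing $g(x)$ with probability at least $1-\delta$ under every prior in Assumption 1. If $\delta\le\delta_0$, then under each of these priors the length of the interval is at least
$$\frac{\sigma_\epsilon}{\sqrt N}\exp\big(c\sqrt{\log(1/\delta)}\big)$$
with probability at least $1/2$. The constants $c,\delta_0>0$ depend only on $\rho/\|x-x_0\|$.

*Proof.* See Appendix A. ∎

For the constant kernel $K\equiv1$, a single probe with $K'=K$ and $Z=\{(x_0,1)\}$ attains this length up to the value of $c$, by Corollary 6. The price of an unknown kernel in terms of $\delta$ is therefore $\exp(\Theta(\sqrt{\log(1/\delta)}))$.

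## 4. Convergence

Throughout this section, $N$ exceeds a constant depending only on $d$, $u$ and $\rho$.

### 4.1 The Reachable Optimum

Let $\mathcal I=\mathcal X\cap\tau\mathbb Z^d$ with $\tau=1/\lceil N^{1/(d+2)}\rceil$, and let $r=\lfloor N/|\mathcal I|\rfloor$. We use the probes with $K'\equiv1$, $Z=\{(z,1)\}$, $m=n+1$, and an axis-parallel step $h$ of length $\tau$. Each predicts a grid point from the $n+1$ points preceding it on a grid line. Take $P=2d|\mathcal I|$, $R=2$ and $\delta=1/N$ in Theorem 5. The algorithm is as follows.

1. Certify the grid points in $\mathcal S$. Evaluate each point $r$ times once it is certified.
2. Whenever all sites of a probe are certified and the upper end of its interval (8) is at most zero, certify its target.
3. When no further point can be certified, recommend the certified point with the smallest average objective measurement.

Let $\mathcal R_\varepsilon$ be the set of points joined to $x_0$ by a path in $\mathcal X$ on which $g\le-\varepsilon$.

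**Theorem 8.** Under Assumption 1, this algorithm is $1/N$-safe. With probability at least $1-2/N$, the following holds. If $f$ and $g$ have Hölder norms at most $B$ for an exponent $\alpha\in(0,1]$, then
$$f(\hat x)\le\inf_{\mathcal R_\varepsilon}f+\varepsilon,\qquad\varepsilon=(1+B)\,N^{-\alpha/(d+2)}e^{C\sqrt{\log N}},$$
where $C$ depends only on $d$ and $\sigma_\epsilon$.

*Proof.* See Appendix B. ∎

The algorithm knows neither $\alpha$ nor $B$. The theorem covers all Matérn kernels, but we do not claim that its rate is optimal.

### 4.2 The Global Optimum

We now ask how fast the global safe optimum can be found when the safe set may be disconnected. In this subsection, supplementary tasks are evaluated without noise, as for deterministic simulations.

We assign a *width* to three types of isotropic base kernels:

- Matérn kernels of smoothness at least $1/2$ have width $0$.
- The rational quadratic kernel $(1+\|x-x'\|^2/(4b^2))^{-\alpha}$ has width $b$.
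- Squared exponential kernels have width $\infty$.

**Assumption 9.** The functions $\boldsymbol f$ and $\boldsymbol g$ are independent zero-mean GPs with the same LMC kernel. The base kernels are of the above types, with widths $b_i$. Moreover, $\sum_i\Sigma_i\succ0$ and
$$b^*=\max_{w\in\mathbb R^u:\,w_1=1}\ \min\{b_i:\Sigma_iw\ne0\}>0 .$$

Here $w^\top\boldsymbol g$ is the gap between the plant and a linear combination of the simulations. Thus $b^*$ is the width of the smoothest such gap. Define
$$\mathrm{Reg}_N=\mathbb E\big[\mathbf 1\{\mathcal S\text{ is safe}\}\,(f(\hat x)-f^*)_+\big],\qquad\Delta=\max_{x\in\mathcal X}\|x-x_0\|,$$
$$\theta(b,\rho,\Delta)=\frac{I(\Delta)}{I(\rho)}\in(0,1),\qquad I(t)=\int_t^\infty\frac{d\zeta}{\sqrt{\cosh(\pi\zeta/b)-\cosh(\pi\rho/b)}} .$$
By the Schwarz–Christoffel formula, $\theta$ is the harmonic measure at $\Delta$ of the slit $[-\rho,\rho]$ in the strip $|\operatorname{Im}\zeta|<b$.

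**Theorem 10.** There is an algorithm, depending only on $N$, $d$, $u$, $\mathcal S$ and $\sigma_\epsilon$, that is $1/N$-safe under Assumption 1. Under Assumption 9, it satisfies
$$\mathrm{Reg}_N\le\begin{cases}N^{-\theta(b^*,\rho,\Delta)/2+o(1)},&b^*<\infty,\\[4pt] N^{-1/2}\exp\Big(\big(\operatorname{arcosh}(\Delta/\rho)+o(1)\big)\dfrac{\log N}{\log\log N}\Big),&b^*=\infty .\end{cases}$$
Conversely, fix a prior satisfying Assumption 9. Every algorithm that is $1/N$-safe for this prior satisfies the reverse inequality, with another $o(1)$ term, even if it knows the prior.

*Proof.* See Appendices C and D. ∎

The theorem also separates the LMC from the ICM. If all $\Sigma_i$ are positive definite, then $b^*=\min_ib_i$, which is the value without simulations. In a nondegenerate ICM, simulations therefore never improve the exponent.

In contrast, take $u=2$ and two features. Let the first be rational quadratic with $\Sigma_1=(a,1)^\top(a,1)$, $a\ne0$, and let the second be squared exponential with $\Sigma_2=I$. Then $w=(1,-a)^\top$ gives $b^*=\infty$. The simulation improves the regret from $N^{-\theta(b_1,\rho,\Delta)/2+o(1)}$ to $N^{-1/2+o(1)}$, although neither $a$ nor the base kernels are known.

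## 5. Conclusion

Stationarity and Gaussianity suffice to certify safety in multi-task BO. The kernel and the correlation matrices used for inference then affect efficiency, but not validity. The price in the failure probability is $\exp(\Theta(\sqrt{\log(1/\delta)}))$. For the LMCs of Assumption 9, this price is too small to change the optimal rate.

The main limitations are the structured designs and the size of $\Gamma$, whose constants are far too conservative for direct use on hardware. Future work could compute the constant $M$ of Lemma 4 numerically for a given probe, and could treat arbitrary adaptive designs.

## Appendix A. Proof of Theorem 7

Suppose that two experiments differ only in the means of at most $N$ adaptively chosen observations, each by at most $a$. By successive conditioning, their likelihood ratio has second moment at most $e^{Na^2/\sigma_\epsilon^2}$. The Cauchy–Schwarz inequality gives, for every event $\mathcal E$,
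$$\mathbb P(\mathcal E)^2\le e^{Na^2/\sigma_\epsilon^2}\,\mathbb P'(\mathcal E).\tag{9}$$

Put $\varepsilon=\sigma_\epsilon/\sqrt N$ and $D=\|x-x_0\|$. Let $t$ be the linear coordinate with origin $x_0$ in the direction of $x$. For an integer $j\ge1$, define
$$A=\sin\big(\pi\rho/(2D)\big)^{-2j},\qquad p(t)=A\varepsilon\sin^{2j}\big(\pi t/(2D)\big).$$
Then $|p|\le\varepsilon$ on $\mathcal S$ and $p(D)=A\varepsilon$. Moreover, $p$ is a trigonometric polynomial of degree $j$ in $\pi t/D$, with coefficients bounded by $2A\varepsilon$.

Let $\psi$ be a trigonometric polynomial of this degree whose $2j+1$ real coefficients are independent $\mathcal N(0,A^2\varepsilon^2)$ variables. It is a stationary GP. Each coefficient lies within $\varepsilon/(2j+1)$ of that of $p$ with probability at least $c_1/(Aj)$. Hence, with probability at least $e^{-C_1j^2}$,
$$|\psi|\le2\varepsilon\ \text{ on }\mathcal S,\qquad\psi(x)\ge(A-1)\varepsilon.\tag{10}$$

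Fix any prior for $\boldsymbol g$. Let $\mathcal E$ be the event that the interval contains $g(x)$ and is shorter than $(A-1)\varepsilon$. Adding an independent $\psi$ to the main task gives another prior satisfying Assumption 1. Under (10) and $\mathcal E$, the interval misses $g(x)+\psi(x)$. Applying (9) conditionally on $\psi$ gives
$$\delta\ge e^{-C_1j^2}e^{-4}\,\mathbb P(\mathcal E)^2 .$$
Choose $j=\lfloor(\log(1/\delta)/(2C_1))^{1/2}\rfloor$, so that $\mathbb P(\mathcal E)\le e^2\delta^{1/4}$. The interval is then shorter than $(A-1)\varepsilon$ with probability at most $\delta+e^2\delta^{1/4}$. Since $A$ is exponential in $j$, the claim follows for small $\delta$. ∎

## Appendix B. Proof of Theorem 8

The algorithm uses at most $r|\mathcal I|\le N$ evaluations. It is safe on the two events of Theorem 5, on which we now work.

We have $s=O(\tau)$, $\bar\sigma\le\sqrt2s$ and $n=O(\sqrt{\log N})$. Taking the constant $F\equiv g(x)$ in (3) gives
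$$\|y\|_*\le B+\sqrt{n+1}\,B((n+1)\tau)^\alpha/s+\chi .$$
For a suitable $C$, every half-width in (8) is therefore at most $\varepsilon/4$, and $B(\sqrt d\,n\tau)^\alpha\le\varepsilon/2$. In particular, a probe certifies its target whenever $g(x)\le-\varepsilon/2$.

Call a cube of $(n+1)^d$ points of $\mathcal I$ a *block*. Two blocks are adjacent if they differ by one grid step along an axis. Fix a path from $x_0$ on which $g\le-\varepsilon$, and consider the blocks whose convex hulls meet it. All their points satisfy $g\le-\varepsilon/2$.

These blocks are connected under adjacency. Indeed, the blocks whose hulls contain a given point are connected. Distinct components would thus split the path into finitely many disjoint nonempty closed sets, which is impossible.

The blocks whose hulls contain $x_0$ lie in $\mathcal S$. If a block is certified, then each new point of an adjacent block is the target of a probe inside it. By induction, all blocks along the path are certified.

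Every point of $\mathcal R_\varepsilon$ therefore has a certified point whose objective value differs by at most $\varepsilon/2$. With probability at least $1-1/N$, all objective averages are accurate to $s\sqrt{2\log(2N|\mathcal I|)}\le\varepsilon/4$. This proves the claim. ∎

## Appendix C. Proof of the Upper Bound in Theorem 10

From here on, constants in the regret analysis may depend on the prior, but not on $N$.

### C.1 Algorithm and Safety

Put $J=\lceil\log^2N\rceil$, $R=\lceil\log N\rceil$ and $r=\lceil N/\log^{6d+2}N\rceil$. Let $\mathcal I\subset\mathcal X\setminus\{x_0\}$ be an $N^{-2}$-net of $\mathcal X$ with $O(N^{2d})$ points. Let $\mathcal W$ consist of the vectors with $w_1=1$ and all other entries in $N^{-1}\mathbb Z\cap[-N,N]$. Enumerate the squared exponential and rational quadratic kernels with rational parameters.

For each $x\in\mathcal I$ and each of the first $N$ kernels, we define a single-task probe with anchor $x_0$ and $m=Rn$. Let $v$ be the unit vector from $x_0$ toward $x$. The set $Z$ consists of $x_0$ and the $J$ Chebyshev nodes of the segment
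$$\{x_0+tv:\ |t|\le\rho-\Delta/R\}.$$
Then $Z^+\subset\mathcal S$.

Apply Theorem 5 with $\delta=1/(N|\mathcal W|)$ to each scalar process $w^\top\boldsymbol g$, $w\in\mathcal W$. Since the simulations are known at $x$, an interval for $w^\top\boldsymbol g(x)$ gives one for $g(x)$. We have $\ell=O(\log N)$, and therefore
$$\log(\Gamma\chi)=o(\log N/\log\log N).\tag{11}$$

Let $\mathcal D$ be the union of all sets $Z^+$. Let $\mathcal V$ be the space of functions on $\mathcal D$ spanned by the supplementary tasks and the polynomials of degree at most $J$ in each variable. Its dimension is $D=O(\log^{2d}N)$. The algorithm has three steps.

1. Choose $D$ points of $\mathcal D$ that maximize the absolute interpolation determinant of $\mathcal V$. Evaluate each $\lfloor N/(2D)\rfloor$ times, and interpolate the averages by $\tilde f,\tilde g\in\mathcal V$.
2. Compute all intervals (8), for all $w\in\mathcal W$, using $\tilde g$ in place of the main-task measurements. For each $x\in\mathcal I$, keep the shortest one, with center $c_g(x)$ and half-width $\gamma_g(x)$. Do the same for $f$. Among the points with $c_g+5\gamma_g\le0$, propose one that minimizes $c_f$.
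3. Run the probe selected for this point with fresh measurements. Recommend the point if the upper end of the interval is at most zero. Otherwise, or if there was no proposal, recommend $x_0$.

At most $N$ evaluations are used, all in $\mathcal S$. An unsafe recommendation outside $\mathcal S$ requires a failure of (8) for some $w$, or of the noise bound in Step 3. Under Assumption 1, this has probability at most $1/(2N)+e^{-\ell}\le1/N$.

### C.2 Regret

Let Assumption 9 hold, let $w$ attain $b^*$, and put $e=w^\top\boldsymbol g$. The following statements hold jointly with probability $1-O(1/N)$, for $\boldsymbol g$ and likewise for $\boldsymbol f$. Since the kernel is Lipschitz, the Kolmogorov and Fernique theorems let us assume that all tasks have $1/3$-Hölder norm at most $\log N$.

*Accuracy of Step 1.* For every $a>0$, tensor Chebyshev interpolation of degree $J$ approximates $e^{\mathrm i\omega^\top x}$ on $\mathcal X$ with error at most $C_ae^{a\|\omega\|}e^{-c_aJ}$. The spectral measure of $e$ has an exponential moment, because $b^*>0$. The interpolation error of $e$ thus has variance $O(e^{-cJ})$ at each point. A union bound shows that $g$ is within $1/N$ of $\mathcal V$ on $\mathcal D$.

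By maximality of the determinant, the Lagrange basis in Step 1 is bounded by one. Hence, for large $N$,
$$\max_{\mathcal D}|\tilde g-g|\le\frac{D+1}{N}+C\sigma_\epsilon D\sqrt{\frac{D\log N}{N}}\le s .$$
All intervals of Step 2 are therefore valid by Theorem 5.

*The statistic.* The rational quadratic spectral density is proportional to $\|\omega\|^{\alpha-d/2}\mathcal K_{\alpha-d/2}(2b\|\omega\|)$, where $\mathcal K$ is the modified Bessel function. It decays like a power times $e^{-2b\|\omega\|}$.

There is thus a fixed listed kernel $K'$ such that a multiple of $K'$ dominates the kernel of $e$. If $b^*=\infty$, take a squared exponential kernel with a short lengthscale. Otherwise fix $b'\in(0,b^*)$, and take a rational quadratic kernel with small $\alpha$ and width in $(b',b^*)$.

A chi-squared bound gives $\|e(Z^+)\|_*\le C\chi$ for all targets. By (4), rounding $w$ to $\mathcal W$ and replacing $g$ by $\tilde g$ add at most $2\chi$. Hence $\gamma_g\le C\Gamma\chi\bar\sigma$, with $\bar\sigma$ computed from this $K'$.

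*The standard deviation.* Let $F$ be feasible in (2), and put $\Phi(t)=F(x_0+tv)$. The Cauchy–Schwarz inequality in the spectral representation shows that $\Phi$ extends holomorphically. If $b^*<\infty$, then $|\Phi|\le C$ on $|\operatorname{Im}t|\le b'$. If $b^*=\infty$, then $|\Phi(t)|\le e^{C|t|^2}$ on $\mathbb C$.

Fix $\rho'\in(0,\rho)$. Since $|\Phi|\le s$ at the Chebyshev nodes, interpolation gives, for large $N$,
$$|\Phi|\le Js+Ce^{-cJ}\le2Js\quad\text{on }[-\rho',\rho'].$$
If $b^*<\infty$, the two-constants theorem yields
$$\bar\sigma\le C(Js)^{\theta(b',\rho',\Delta)}.\tag{12}$$
If $b^*=\infty$, Cauchy's estimates bound the Taylor remainder of degree $j$ on $[-\Delta,\Delta]$ by $(C/j)^{j/2}$. This is at most $s$ for some $j=(1+o(1))\log N/\log\log N$. Chebyshev's inequality for the growth of polynomials yields
$$\bar\sigma\le CJs\,e^{j\operatorname{arcosh}(\Delta/\rho')}.\tag{13}$$
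Let $\varepsilon\ge s$ be the resulting deterministic bound on all half-widths $\gamma_f$ and $\gamma_g$.

*The recommendation.* Every $x\in\mathcal I$ with $g(x)\le-6\varepsilon$ is eligible in Step 2. The fresh data of Step 3 differ from the data of Step 2 by at most $2s\chi$ in norm. The new half-width is thus at most $2\gamma_g$. The new upper end is at most $g+4\gamma_g\le c_g+5\gamma_g\le0$, so the proposal is accepted.

Put $\phi(a)=\min\{f(x):g(x)\le-a\}$, with the value $\max_{\mathcal X}f$ if this set is empty. Hölder continuity gives
$$f(\hat x)\le\phi(7\varepsilon)+3\varepsilon .$$

The spectral density of $g$ is positive, so its RKHS is dense in $C(\mathcal X)$. Choose an element $\varphi$ of it with $\frac12\le\varphi\le\frac32$ on $\mathcal X$. We can write
$$g=\xi\varphi+g',\qquad\xi\text{ nondegenerate Gaussian and independent of }g'.\tag{14}$$
Given $g'$ and $f$, the value $\phi(0)$ is a nondecreasing function $V(\xi)$ with total variation at most $2\|f\|_\infty$. Moreover, $\phi(7\varepsilon)\le V(\xi+14\varepsilon)$. Since $\xi$ has a bounded density,
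$$\mathbb E[\phi(7\varepsilon)-\phi(0)]\le C\varepsilon .$$
The exceptional events contribute $O(N^{-1/2})$ by the Cauchy–Schwarz inequality. Hence $\mathrm{Reg}_N\le C\varepsilon$.

Combine this with (11)–(13). The algorithm does not depend on $\rho'$ or $b'$, so we may let $\rho'\uparrow\rho$ and $b'\uparrow b^*$. ∎

## Appendix D. Proof of the Lower Bound in Theorem 10

Fix $\rho<\rho'<\Delta'<\Delta$. Let $t$ be the linear coordinate with origin $x_0$ in the direction of a farthest point of $\mathcal X$. Let $\mathcal S'$ be the set of points of $\mathcal X$ within distance $\rho'$ of $x_0$. Let $\mathcal B\subset\mathcal X$ be a closed ball on which $t\ge\Delta'$.

*A barely safe region.* For $0<\varepsilon\le1/4$, let $\mathcal H$ be the event that

- $g<-1$ on $\mathcal S$, and $g>0$ on $\mathcal X\setminus(\mathcal S'\cup\mathcal B)$;
- $-\varepsilon<\min_{\mathcal B}g\le0$;
- $\max_{\mathcal B}f\le\min_{\mathcal S'}f-1$.

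We claim that $\mathbb P(\mathcal H)\ge c\varepsilon$. The processes $f$ and $g$ are independent and have full support in $C(\mathcal X)$, so the last condition costs a constant factor.

Choose a continuous $g_0$ that equals $-3$ on $\mathcal S$ and $3$ outside $\mathcal S'\cup\mathcal B$, with $\min_{\mathcal B}g_0=0$. By (14) and Fubini's theorem, there is a $\xi_0$ such that $\|\xi_0\varphi+g'-g_0\|_\infty<1/4$ with positive probability.

For such $g'$, the map $\xi\mapsto\min_{\mathcal B}(\xi\varphi+g')$ has slopes in $[\frac12,\frac32]$. It takes values in $(-\varepsilon,0]$ on an interval of length at least $2\varepsilon/3$ inside $[\xi_0-1,\xi_0+1]$. On this interval $\|g-g_0\|_\infty<2$, and the density of $\xi$ is bounded below. This proves the claim.

*Change of measure.* Let $e_1$ be the first unit vector of $\mathbb R^u$. Suppose that $\psi e_1$ has norm at most one in the RKHS of the prior, and that
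$$|\psi|\le\sigma_\epsilon/\sqrt N<1\ \text{ on }\mathcal S',\qquad\psi\ge\varepsilon\ \text{ on }\mathcal B.\tag{15}$$
Consider the sequence of main-task evaluations followed by $\hat x$. Let $\mathcal J$ be the event that it leaves $\mathcal S'$ and first does so in $\mathcal B$.

Let $\mathbb P'$ be the experiment in which the true constraint is $\boldsymbol g+\psi e_1$ and this sum follows the prior. Under $\mathbb P'$, the event $\mathcal H\cap\mathcal J$ implies a violation with a safe seed. Hence $\mathbb P'(\mathcal H\cap\mathcal J)\le1/N$.

Compare the two laws of $\boldsymbol f$, $\boldsymbol g$ and the data before the exit. The supplementary tasks are the same in both experiments. By the Cameron–Martin formula and the argument for (9), the likelihood ratio has second moment at most $e^2$. Hence $\mathbb P(\mathcal H\cap\mathcal J)\le e/\sqrt N$.

On $\mathcal H$, any other first exit from $\mathcal S'$ is a violation, and a recommendation in $\mathcal S'$ has regret at least one. Therefore
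$$\mathrm{Reg}_N\ge c\varepsilon-4/\sqrt N.\tag{16}$$

It remains to construct $\psi$. By the definition of $b^*$, every null vector of $\bar\Sigma=\sum_{b_i\le b^*}\Sigma_i$ has first entry zero. Hence $\bar\Sigma\succeq c\,e_1e_1^\top$. Suppose that a spectral density $S$ lies below those of all $k_i$ with $b_i\le b^*$. The squared RKHS norm of $\psi e_1$ is then at most $C\int|\hat\psi|^2/S$.

*The case $b^*=\infty$.* We can take for $S$ a small multiple of a squared exponential density with a large lengthscale $\vartheta$. In the RKHS of that kernel, the functions
$$\frac{t^i}{\vartheta^i\sqrt{i!}}\,e^{-\|x-x_0\|^2/(2\vartheta^2)},\qquad i\ge0,$$
are orthonormal. With the Chebyshev polynomial $T_j$, put
$$\psi=\frac{\sigma_\epsilon}{\sqrt N}\,T_j(t/\rho')\,e^{-\|x-x_0\|^2/(2\vartheta^2)} .$$
The norm of $\psi e_1$ is at most $C^j\sqrt{j!/N}$. This is at most one for some $j=(1+o(1))\log N/\log\log N$. Thus (15) holds with
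$$\varepsilon=cN^{-1/2}e^{j\operatorname{arcosh}(\Delta'/\rho')} .$$

*The case $b^*<\infty$.* Fix $b^*<b''<b'$. We can take $S=ce^{-2b''\|\omega\|}$. The Green function of the strip $|\operatorname{Im}\zeta|<b'$ with a real pole $t_i$ is $-\log|\tanh(\pi(\zeta-t_i)/(4b'))|$.

The Green equilibrium potential of $[-\rho',\rho']$ equals a constant $\kappa>0$ times the harmonic measure of this slit (Saff and Totik, 1997, Section II.5). For each $j$, choose points $t_1,\dots,t_j$ of the slit whose empirical measures converge weakly to the equilibrium measure. Put
$$B_j(\zeta)=\prod_{i=1}^j\tanh\frac{\pi(\zeta-t_i)}{4b'},\qquad\theta'=\theta(b',\rho',\Delta').$$
Lower semicontinuity of the Green function, and its continuity away from the pole, give
$$|B_j|\le e^{-j(\kappa-o(1))}\ \text{ on }[-\rho',\rho'],\qquad B_j\ge e^{-j(\kappa\theta'+o(1))}\ \text{ on }[\Delta',\Delta].$$

Let $\psi=c_1B_j(t)e^{-\|x-x_0\|^2}$. Since $|B_j|\le1$ in the strip, Plancherel's theorem bounds $\int|\hat\psi|^2e^{2\omega^\top y}d\omega$ by $Cc_1^2$, uniformly in $j$ and $\|y\|<b'$. Summing over finitely many such $y$ bounds $\int|\hat\psi|^2/S$. The norm condition therefore holds for a small $c_1$ independent of $j$. A choice $j=(1+o(1))\log N/(2\kappa)$ gives (15) with $\varepsilon=N^{-\theta'/2-o(1)}$.

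In both cases $\varepsilon\sqrt N\to\infty$, so (16) gives $\mathrm{Reg}_N\ge c\varepsilon/2$ for large $N$. Letting $\rho'\downarrow\rho$, $\Delta'\uparrow\Delta$ and, in the second case, $b'\downarrow b^*$ completes the proof. ∎
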